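# Characterizing the Fat Tails of Deep Batch-Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep batch-normalized ReLU networks develop fat-tailed pre-activations at initialization. This observation of Labatie (2019) is not explained by the usual mean-field fixed point. We ask whether the tails keep growing with the depth $l$, and which inputs form them. We answer for infinitely wide fully-connected networks whose Gaussian input is contaminated by an arbitrarily small fraction of larger inputs. We prove: (i) the network becomes a soft threshold on the input norm, which lets through a fraction of order $1/l$ of the data and collapses the rest; (ii) the kurtosis grows linearly in $l$, with a slope governed by the extreme-value index of the input norm; (iii) the contribution of the nonlinearity to the growth of sensitivity decays as $1/l$, while the contribution of batch normalization and the effective rank converge to universal constants. The underlying dynamics is a form of Ostwald ripening.

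## 1. Introduction

Batch normalization (Ioffe & Szegedy, 2015) fixes the mean and variance of every pre-activation, but leaves the shape of its distribution free. Labatie (2019) followed this shape experimentally in random networks. With depth, the kurtosis became large, the mean absolute value and the effective rank became small, and normalization replaced the nonlinearity as the main source of sensitivity. No law was derived for these trends.

Existing theory mostly concerns other regimes. Yang et al. (2019) linearize around a fixed point at which all inputs are exchangeable. For large batches they obtain the explosion rate $\pi/(\pi-1)$ for squared gradients (see also Fei et al., 2020). They also show that the eigenvalue governing differences of norms tends to $1$, and they observe winner-take-all states for fast-growing activations. Daneshmand et al. (2021) treat linear networks without mean subtraction, and Soleymani et al. (2026) treat worst-case weights.

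The closest work is Nachum et al. (2024). In ReLU networks with mean subtraction, they observe that a finite batch collapses except for one escaping point. They prove this in a simplified model, and they prove a stability result for that configuration under Gaussian layers. Both results omit the division by the standard deviation. We know of no earlier work that determines how the tails of a continuous population evolve, at any depth beyond the departure from the exchangeable state.

Our first contribution is to follow the full normalization, with both centering and channel-wise rescaling, from a nearly Gaussian input to infinite depth. The network never settles on a fixed set of outliers. It keeps eliminating the smallest remaining ones, at a rate that we compute.

Our second contribution is to deduce the asymptotics of each of the trends listed above.

## 2. Propagation

We use the fully-connected case of the batch-normalized feedforward nets of Labatie (2019). Layer $l$ has width $N_l$. The signal $\mathbf x^l$ and the first-order noise $d\mathbf x^l$ evolve in each channel $\mathrm c$ as

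$$
\mathbf y^l=\omega^l\mathbf x^{l-1},\qquad \mathbf z^l_{\rm c}=\frac{\mathbf y^l_{\rm c}-\mathbb E_{\mathbf x}\mathbf y^l_{\rm c}}{(\mathrm{Var}_{\mathbf x}\,\mathbf y^l_{\rm c})^{1/2}},\qquad \mathbf x^l_{\rm c}=(\mathbf z^l_{\rm c})^+,
$$

$$
d\mathbf y^l=\omega^ld\mathbf x^{l-1},\qquad d\mathbf z^l_{\rm c}=\frac{d\mathbf y^l_{\rm c}}{(\mathrm{Var}_{\mathbf x}\,\mathbf y^l_{\rm c})^{1/2}},\qquad d\mathbf x^l_{\rm c}=\mathbf 1_{\{\mathbf z^l_{\rm c}>0\}}\,d\mathbf z^l_{\rm c}.
$$

Normalization thus uses population statistics. The input noise is standard Gaussian and independent of $\mathbf x=\mathbf x^0$. Its scale is irrelevant by linearity.

## 3. Data Randomness

### 3.1 Characterizing Data Distributions

We write $\nu_p$ and $\mu_p$ for non-central and central moments over the data, averaged over channels. The *effective rank* $r_{\rm eff}$ is the trace of the covariance matrix divided by its largest eigenvalue. The *normalized sensitivity* is

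$$
\chi^l=\left(\frac{\mu_2(d\mathbf x^l)}{\mu_2(\mathbf x^l)}\right)^{1/2}\left(\frac{\mu_2(d\mathbf x^0)}{\mu_2(\mathbf x^0)}\right)^{-1/2}.
$$

Its increment factors as $\chi^l/\chi^{l-1}=\delta_{\rm BN}\chi^l\cdot\delta_\phi\chi^l$. The first factor is the increment from $\mathbf x^{l-1}$ to $\mathbf z^l$, and the second is the increment from $\mathbf z^l$ to $\mathbf x^l$.

### 3.2 Contaminated Inputs

The input is a Gaussian scale mixture: given a random scale $r>0$, we draw $\mathbf x\sim\mathcal N(0,r^2I)$. In high dimension, $r$ is the norm of $\mathbf x$ divided by $\sqrt{N_0}$. Our main results concern the contamination model (Tukey, 1960)

$$
r\sim(1-\epsilon)\,\delta_1+\epsilon\,P_{\rm out}.
$$

We call $r=1$ the *bulk* and the other scales *outliers*.

**Scope.** The law $P_{\rm out}$ has no atoms, and its support has endpoints $1<r_-<r_+\le\infty$. Its mean excess $h(s)=\mathbb E[r-s\mid r>s]$ is continuously differentiable near $r_+$, with

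$$
h'(s)\to\zeta\in(-1,\tfrac13)\qquad\text{as }s\uparrow r_+. \tag{1}
$$

This is a standard condition of extreme-value theory, with extreme-value index $\zeta/(1+\zeta)$. A uniform law has $\zeta=-1/2$. Gaussian, exponential and lognormal tails have $\zeta=0$. A Pareto tail of exponent $n>4$ has $\zeta=1/(n-1)$.

## 4. Model Parameters Randomness

The weights are independent $\mathcal N(0,2/N_{l-1})$. We send the widths to infinity first, and the depth afterwards.

Let $\xi,\eta$ be independent standard Gaussians, with density $\varphi$ and distribution function $\Phi$. Define

$$
\psi(m)=\mathbb E(m+\eta)^+,\qquad a(m)=\mathbb E|m+\eta|,\qquad v(m)=1-2\psi(m)\psi(-m).
$$

Equivalently, $v(m)=\mathrm{Var}(m+\eta)^++\mathrm{Var}(m+\eta)^-$. We set $q^2=v(0)=1-1/\pi$.

**Evolution with Depth.** An input of scale $r$ is described at layer $l$ by a *state* $X_l(r)=(g_l(r),b_l(r))\in\mathcal H_l\times[0,\infty)$, where $\mathcal H_l$ is a Hilbert space. The vector $g_l(r)$ is the part of the centered signal shared by all inputs of that scale. The number $b_l(r)$ is the size of the part private to each input. Initially $X_0(r)=(0,r)$.

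A channel is represented by the centered Gaussian process $W$ on $\mathcal H_l$ with $\mathbb E[Wg\,Wg']=\langle g,g'\rangle$. Put

$$
B_l=\mathbb E_rb_l^2,\qquad V_l=\mathbb E_r|X_l|^2,\qquad Q_l=B_l+\mathbb E_r(Wg_l)^2,\qquad \tilde{\mathbb E}[\,\cdot\,]=\frac{\mathbb E[\,\cdot\,/Q_l]}{\mathbb E[1/Q_l]}.
$$

Here $Q_l$ is the variance of the channel, which can remain random at infinite width. Let $\mathcal H_{l+1}$ be the $L^2$ space of $\tilde{\mathbb E}$, and define

$$
\mathcal A(g,b)=\Big(\sqrt2\,b\,\psi(Wg/b),\ b\,\tilde{\mathbb E}[v(Wg/b)]^{1/2}\Big),\qquad X_{l+1}=\mathcal A(X_l)-(\bar f_l,0). \tag{2}
$$

The map $\mathcal A$ is extended by continuity to $b=0$. The vector $\bar f_l$ is the mean over $r$ of the first component of $\mathcal A(X_l)$.

**Theorem 1** (infinite-width propagation). [B] *Let $r>0$ have a finite moment of some order greater than $4$. Fix $l$ and let $N_0,\dots,N_{l+1}\to\infty$. Then, in probability,*

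$$
\frac{\|\mathbf x^l-\mathbb E_{\mathbf x}\mathbf x^l\|}{\sqrt{N_l\,\mu_2(\mathbf x^l)}}\to\varrho_l(r)\equiv\frac{|X_l(r)|}{\sqrt{V_l}},\qquad \frac1{r_{\rm eff}(\mathbf x^l)}\to\frac{\|\mathbb E_r\,g_l\otimes g_l\|}{V_l},
$$

$$
(\delta_{\rm BN}\chi^{l+1})^2\to\mathbb E[Q_l]\,\mathbb E[1/Q_l],\qquad (\delta_\phi\chi^{l+1})^2\to1+\frac{|\bar f_l|^2}{V_{l+1}},
$$

$$
\nu_p(|\mathbf z^{l+1}|)\to\mathbb E\,\mathbb E_r\left|\frac{Wg_l+b_l\eta}{\sqrt{Q_l}}\right|^p\qquad(1\le p\le4).
$$

**Discussion.** From now on, these quantities stand for their infinite-width limits. A pure Gaussian input has $g_l=0$ for every $l$. It therefore gives $\mu_4(\mathbf z^l)=3$, $r_{\rm eff}=\infty$, $\delta_{\rm BN}\chi^l=1$ and $\delta_\phi\chi^l=1/q\approx1.211$. This is the usual mean-field state. We will see that all four values change for arbitrarily small $\epsilon>0$.

## 5. Selection of Inputs

Let $t_*$ be the unique positive solution [C.1] of

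$$
(1+t^2)\,\mathbb E\left[\frac{v(t\xi)}{1+t^2\xi^2}\right]=1 .
$$

Write $M=t_*\xi$, and let $\mathbb E_*$ be the expectation reweighted proportionally to $1/(1+M^2)$. Define

$$
k_*=\frac{\mathbb E_*[Mv'(M)]}{2\,\mathbb E_*v(M)},\qquad c_*=\frac{k_*\,\mathbb E_*[a(M)^2]}{k_*t_*^2\,\mathbb E_*v(M)+\mathbb E_*[\varphi(M)a(M)]}>0 .
$$

Quadrature gives $t_*\approx1.04$ and $c_*\approx0.18$. The proofs do not use these approximations.

**Theorem 2** (soft thresholding of the input norm). [C.4] *Fix $P_{\rm out}$ as in Section 3.2 and a tolerance $\alpha>0$. For every sufficiently small $\epsilon>0$, there are thresholds $s_l\uparrow r_+$ with the following properties.*

*(i) As $l\to\infty$,*

$$
\mathbb E_r\left[\left(\varrho_l(r)-\frac{(r-s_l)^+}{\big(\mathbb E_r[((r-s_l)^+)^2]\big)^{1/2}}\right)^2\right]\to0 .
$$

*Moreover, $\varrho_l(r)=O(l^{-1/2})$ uniformly over the scales $r\le s_l$ in the support of the data.*

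*(ii) For all large $l$, the surviving fraction $p_l=\mathbb P[r>s_l]$ satisfies*

$$
1-\alpha\le(1+\zeta)\,c_*\,l\,p_l\le1+\alpha .
$$

**Discussion.** The outliers may be very mild. For instance, $P_{\rm out}$ can be uniform on $[1.01,1.02]$. Mean subtraction removes a smaller share of a large input than of a typical one, so the outliers gain on the bulk exponentially. After $O(\log1/\epsilon)$ layers, they carry most of the variance.

From then on, the outliers compete with each other. The proof shows that, up to a common rescaling, every surviving outlier loses nearly the same amount at each layer:

$$
b_{l+1}(r)\approx b_l(r)-c_*\,\mathbb E_r\big[b_l\mathbf 1_{\{r>s_l\}}\big].
$$

An outlier that shrinks to the size of the bulk never recovers. Since the variance is held fixed, the largest outliers grow at the expense of the smallest.

This is the mechanism of Ostwald ripening (Lifshitz & Slyozov, 1961), in the simplified form of Carr & Penrose (1998). In that literature it is well known that the upper tail of the initial data selects the coarsening rate (Niethammer & Pego, 1999). Our task is to derive this dynamics from the network.

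## 6. Fat Tails and Sensitivity

**Theorem 3** (moments and sensitivity increments at large depth). [D] *In the setting of Theorem 2, as $l\to\infty$,*

$$
\mu_4(\mathbf z^{l+1})\sim\frac{\kappa_*}{p_l}\cdot\frac{6(1-\zeta)}{(1-2\zeta)(1-3\zeta)}\asymp l,\qquad \nu_1(|\mathbf z^l|)\asymp l^{-1/2},\qquad \delta_\phi\chi^l-1\asymp l^{-1},
$$

$$
\delta_{\rm BN}\chi^l\to\mathbb E\left[\frac{1+t_*^2}{1+t_*^2\xi^2}\right]^{1/2}\approx1.157,\qquad r_{\rm eff}(\mathbf x^l)\to1+t_*^{-2}\approx1.93,
$$

*where $\kappa_*=\mathbb E\big[(t_*\xi+\eta)^4/(1+t_*^2\xi^2)^2\big]\approx2.6$.*

**Effect on the Tails.** Up to the tolerance $\alpha$, the slope of the kurtosis depends on neither the frequency nor the size of the outliers. It is about $0.43$ per layer for uniform $P_{\rm out}$, and about $2.9$ per layer for Gaussian, exponential or lognormal tails.

**Effect on the Sensitivity.** In the usual mean-field state, the nonlinearity accounts for the whole explosion. Here it contributes only a polynomial factor to $\chi^l$. The exponential growth comes entirely from the rescaling of channels, and its rate is smaller.

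The constant $t_*$ comes from the propagation without mean subtraction. It corresponds to an angle $\arccos\big(t_*^2/(1+t_*^2)\big)\approx59^\circ$ between inputs. This agrees with the angle of about $60^\circ$ that Nachum et al. (2024) measured in networks without recentering.

## 7. Discussion and Summary

For contaminated Gaussian inputs, the fat tails persist at infinite width and grow without bound. This has two consequences.

– *Collapse can be invisible to second moments.* Labatie (2019) detects a zero-dimensional signal by $\mu_2(\mathbf x^l)/\nu_2(\mathbf x^l)\to0$. Here this ratio equals $(\delta_\phi\chi^l)^{-2}$ and tends to $1$. Yet all but a fraction $O(1/l)$ of the inputs lie within normalized distance $O(l^{-1/2})$ of a single point.

– *The signal does not become one-dimensional.* The effective rank becomes small, but its limit exceeds $1$.

Our results take the width to infinity before the depth. Since $p_l\le\epsilon$, the linear law sets in only at depths of order at least $1/\epsilon$. The results reproduce the trends reported by Labatie (2019), but do not cover the finite convolutional networks of those experiments. Arbitrary input distributions and residual networks are not treated here.

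---

## A. Complementary Definitions and Notations

A dot denotes $\partial_r$. When the layer index is omitted, a prime on a state variable denotes its value at the next layer. We write $\hat u=u/|u|$. We use *Chebyshev's association inequality*: an increasing function and a decreasing function of one random variable have nonpositive covariance.

### A.1 The Function $v$

**Lemma 1.** *The function $v$ is even and increases strictly on $[0,\infty)$ from $q^2$ to $1$. Moreover,*

$$
0\le mv'(m)\le\frac{m^2\,v(m)}{1+m^2},\qquad \Phi(m)^2+\Phi(-m)^2<v(m). \tag{3}
$$

*In particular, $v(m)/(1+m^2)$ decreases in $|m|$.*

**Proof.** The function $\psi$ is a convolution of log-concave functions. Hence $\psi(m)\psi(-m)$ is even and log-concave, and so it is nonincreasing in $|m|$. Analyticity makes the monotonicity strict.

Next, $v=1-(a^2-m^2)/2$ and $a=ma'+2\varphi$. For $m\ge0$ we have $a'=2\int_0^m\varphi\ge2m\varphi$. Therefore

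$$
(1+m^2)v'-m(2v-1)=a\,(2m\varphi-a')\le0 .
$$

Since $2v-1\le v$, the first bound follows. The second is Cauchy–Schwarz applied to $\Phi(m)=\mathrm{Cov}((m+\eta)^+,\eta)$. ∎

### A.2 The Layer Map

For $m\in\mathcal H_l$ and $M=Wm$, define

$$
\beta(m)=\tilde{\mathbb E}[v(M)]^{1/2},\qquad T(m)=\frac{\sqrt2\,\psi(M)}{\beta(m)},
$$

$$
k(m)=\frac{\tilde{\mathbb E}[Mv'(M)]}{2\beta(m)^2},\qquad w(m)=\frac{\tilde{\mathbb E}[M\Phi(M)\psi(M)]}{\tilde{\mathbb E}[\psi(M)^2]}.
$$

Then $\mathcal A(bm,b)=b\beta(m)\,(T(m),1)$, with $q\le\beta\le1$. Along rays, the logarithmic derivatives of $\beta$ and $|T|$ with respect to $\log|m|$ are $k$ and $w-k$.

**Lemma 2.** *The map $\mathcal A$ is positively homogeneous and $1$-Lipschitz, and $|\mathcal A(g,b)|^2=\tilde{\mathbb E}(Wg)^2+b^2$. Moreover,*

$$
1+|T(m)|^2=\frac{1+\tilde{\mathbb E}M^2}{\beta(m)^2}\ge q^{-2}. \tag{4}
$$

*For $m\ne0$, we have $0<k\le\frac12$ and $k\le w<1$.*

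**Proof.** Diagonalize $Q=B+\sum_i\lambda_i\xi_i^2$. Symmetry gives $\tilde{\mathbb E}[\xi_i\xi_j]=0$ for $i\ne j$, and association gives $\tilde{\mathbb E}\xi_i^2\le1$. Hence $\tilde{\mathbb E}(Wg)^2\le|g|^2$.

The first component of $\mathcal A(g,b)$ is the mean over $\eta$ of $\sqrt2(Wg+b\eta)^+$. The second is the $L^2$ norm of the remainder. Sign symmetry gives the norm identity. Together with $(x^+-y^+)^2+(x^--y^-)^2\le(x-y)^2$, it also gives the Lipschitz bound.

Lemma 1 now yields (4) and $0<k\le1/2$. The identity $\psi=m\Phi+\varphi$ gives $w<1$. Finally, (3) and Jensen's inequality give $2k\le q^{-2}\,\tilde{\mathbb E}M^2/(1+\tilde{\mathbb E}M^2)$. Since $q^{-2}<2$, the ratio in (4) increases along rays, so $w\ge k$. ∎

### A.3 The Reference Propagation

Recursion (2) defines $X_l(r)$ for every $r>0$, including scales outside the support. Using the same maps $\mathcal A$, define the *reference* by

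$$
X^\infty_0=(0,1),\qquad X^\infty_{l+1}=\mathcal A(X^\infty_l).
$$

Write $X_l^\infty=b^\infty_l(u_l,1)$ and $t_l=|u_l|$. Unless stated otherwise, $M=Wu=t\xi$ from now on.

Homogeneity gives $D\mathcal A(X)X=\mathcal A(X)$. For any constants $\rho>0$ and $\lambda$, Lemma 2 therefore implies

$$
|X'-\rho X^{\infty\prime}|\le|X-\rho X^\infty|+|\bar f|,\qquad \dot X'-\lambda X'=D\mathcal A(X)(\dot X-\lambda X)+\lambda(\bar f,0). \tag{5}
$$

In particular, with $\Sigma_l=\sum_{j<l}|\bar f_j|$,

$$
|X_l-rX_l^\infty|\le\Sigma_l,\qquad|r\dot X_l-X_l|\le\Sigma_l,\qquad|\dot X_l|\le1. \tag{6}
$$

## B. Details of Section 4

**Proof of Theorem 1.** Fix $p_0>4$ with $\mathbb Er^{p_0}<\infty$, and divide inner products at each layer by its width. We prove two statements by induction on $l$.

(a) For independent samples indexed by $i,j$, there is a constant $c_l>0$ such that, in probability:

– the inner products of centered signals tend to $c_l\big(\langle g_l(r_i),g_l(r_j)\rangle+\delta_{ij}b_l(r_i)^2\big)$;

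– those of noises tend to $c_l\delta_{ij}$;

– those between signals and noises tend to $0$.

(b) The $p_0$-th data moments of the norms of signal and noise are bounded in probability.

Both hold at $l=0$. For the induction step, it suffices to consider deterministic sequences of earlier weights along which (a) holds and the moments in (b) are bounded. The new channels are then independent and identically distributed.

Consider one channel and finitely many samples. The centered pre-activations and their noises are conditionally Gaussian. By (a), they converge in law to $\sqrt{2c_l}\,(Wg_l(r_i)+b_l(r_i)\eta_i,\ \eta_i')$, with $\eta_i,\eta_i'$ independent standard Gaussians.

By (b), the channel variance is approximated by an average over $n$ additional samples, with $L^2$ error $O(n^{-1/2})$ uniformly in the widths. It thus converges jointly to $2c_lQ_l$. The same argument applies to the data mean of the positive part of the centered pre-activation.

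We next bound inverse moments. Write the channel variance as $\sum_j\lambda_j\xi_j^2$, with decreasing $\lambda_j$. For each $J$, we have $\liminf\sum_{j>J}\lambda_j>0$. Otherwise a subsequential limit would have mass arbitrarily near $0$, contradicting $Q_l\ge B_l>0$. Grouping the indices modulo $J$ gives $J$ groups, each with sum at least some $c_J>0$. Hence

$$
\mathbb E\exp\Big(-s\sum_j\lambda_j\xi_j^2\Big)\le(1+2c_Js)^{-J/2}.
$$

Every inverse moment of the channel variance is therefore eventually bounded.

Cauchy–Schwarz now bounds the expected $p_0$-th moments of $\mathbf z^{l+1}_{\rm c}$ and $d\mathbf z^{l+1}_{\rm c}$. This gives (b) at the next layer, together with the uniform integrability needed for the law of large numbers over channels. Averaging over the $\eta_i,\eta_i'$ gives (a) with recursion (2) and $c_{l+1}=\frac12\mathbb E[1/Q_l]$. It also gives the limit of $\nu_p(|\mathbf z^{l+1}|)$ and $\mu_2(d\mathbf z^{l+1})\to\mathbb E[1/Q_l]$.

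The limit $\varrho_l$ follows from (a) and (b). The two increments follow from $\mathbb EQ_l=V_l$ and

$$
1/\mathbb E[1/Q_l]=\tilde{\mathbb E}Q_l=V_{l+1}+|\bar f_l|^2 .
$$

Finally, for $n\ge2$, the trace of the $n$-th power of the covariance is the expectation of a cyclic product of $n$ inner products. It converges to $c_l^n\,\mathrm{Tr}(\mathbb E_r\,g_l\otimes g_l)^n$. Taking $n$-th roots and letting $n\to\infty$ gives the convergence of the largest eigenvalue. ∎

## C. Details of Section 5

### C.1 Lemma on the Fixed Point

**Lemma 3.** *Suppose that $Q/B=1+M^2$.*

*(i) We have $|T(u)|=F(t)$ for an increasing function $F$. It has a unique fixed point $t_*\in(0,2)$, which attracts every orbit, and $0\le F'(t_*)<1$.*

*(ii) If $t=t_*$, then $|DT(\tau\hat u)\hat u|<1$ for $0<\tau\le t_*$, and $\|DT(u)\|<1$.*

**Proof of (i).** By (4), $(1+F^2)^{-1}=\mathbb E[v(M)/(1+M^2)]$, so $F$ increases. Furthermore,

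$$
\frac{1+t^2}{1+F(t)^2}=\mathbb E\left[\frac{1+t^2}{1+t^2\xi^2}\right]\cdot\tilde{\mathbb E}\,v(M).
$$

The first factor is strictly convex in $t^2/(1+t^2)$, with zero slope at $0$. The second is nondecreasing in $t$, because the densities proportional to $\varphi(m/t)/(1+m^2)$ have monotone likelihood ratio in $|m|$. The product thus has positive derivative for $t>0$.

At $t=0$ the product equals $q^2<1$. At $t=2$ its first factor is $5\Phi(-\frac12)/(2\varphi(\frac12))>2>q^{-2}$, so the product exceeds $1$. All claims follow.

**Proof of (ii).** Put $M_\tau=\tau\xi$ and evaluate $\beta,k,w$ at $\tau\hat u$. Since $0\le k\le w$,

$$
\tau^2\beta^2|DT(\tau\hat u)\hat u|^2=2\,\mathbb E_*\big(M_\tau\Phi(M_\tau)-k\psi(M_\tau)\big)^2\le2\,\mathbb E_*[M_\tau^2\Phi(M_\tau)^2]<\tau^2\,\mathbb E_*[\xi^2v(M_\tau)] .
$$

The last step uses (3). For $\tau\le t_*$, the function $v(\tau\xi)/(1+t_*^2\xi^2)$ decreases in $|\xi|$. By association, the right-hand side is at most $\tau^2\beta^2$.

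For $d\perp u$, the variable $Wd$ is independent of $\xi$. Hence $DT(u)d=\sqrt2\,\Phi(M)Wd/\beta$, which is orthogonal to $DT(u)\hat u$. Its squared norm is $|d|^2\cdot2\,\mathbb E_*[\Phi(M)^2]/\beta^2$, and the factor is less than $1$ by (3). ∎

### C.2 Lemma on One Layer Near the Fixed Point

Let $\mathcal E=\|Q/B-1-M^2\|_{L^2}$. Both $Q/B$ and $1+M^2$ are at least $1$, so their reciprocals differ by at most $\mathcal E$ in $L^2$. For bounded $t$ and small $\mathcal E$, the density of $\tilde{\mathbb E}$ is therefore bounded, and it is within $O(\mathcal E)$ in $L^2$ of the density in Lemma 3. In particular,

$$
t'=F(t)+O(\mathcal E). \tag{7}
$$

Multiplying all states by a common factor changes none of the limits in Theorem 1. In *reference units*, we divide all states at layer $l$ by $b_l^\infty$, and $\bar f_l$ by $b_{l+1}^\infty$. The *deviation* of a state is $e=g-bu$. By Lemma 2, every state satisfies, in these units,

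$$
|b'-b|\le C|e|,\qquad|g'+\bar f-bu'|\le C|e|. \tag{8}
$$

Let $w_*$ be the value of $w(u)$ at the fixed point.

**Lemma 4.** *There are absolute constants $\alpha_0>0$ and $\gamma<1$ with the following property. Suppose that $\mathcal E_*\equiv\mathcal E+|t-t_*|\le\alpha_0$ and $|e|\le\alpha_0b$. Then, in reference units, $|e'|\le\gamma|e|+|\bar f|$, and*

$$
\begin{aligned}
b'&=b+\frac{k_*}{t_*}\langle e,\hat u\rangle+O\big(\mathcal E_*|e|+|e|^2/b\big),\\
\langle e',\hat u'\rangle&=(w_*-k_*)\langle e,\hat u\rangle-\langle\bar f,\hat u'\rangle+O\big(\mathcal E_*|e|+|e|^2/b\big).
\end{aligned} \tag{9}
$$

*If also $\dot b>0$ and $\iota\equiv|\dot e|/\dot b\le\alpha_0$, then $\dot b'>0$ and*

$$
\iota'\le\gamma\iota+C|e|^2/b^2\le\alpha_0,\qquad|\log(\dot b'/\dot b)|\le C\big(\iota+|e|^2/b^2\big). \tag{10}
$$

**Proof.** Put $d=e/b$. We have exactly $b'=b\,\mathcal B(d)$ and $e'=b\,\mathcal U(d)-\bar f$, where

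$$
\mathcal B(d)=\frac{\beta(u+d)}{\beta(u)},\qquad\mathcal U(d)=\mathcal B(d)\big(T(u+d)-T(u)\big).
$$

Both maps have bounded first and second derivatives on $|d|\le1$, since the derivatives of $\psi$ and $v$ and the density of $\tilde{\mathbb E}$ are bounded. Also $\mathcal B(0)=1$, $\mathcal U(0)=0$ and $D\mathcal U(0)=DT(u)$. Lemma 3 and Taylor's formula give the contraction and (9).

Differentiation in $r$ gives

$$
\dot b'=\dot b\,(\mathcal B-D\mathcal B\,d)+D\mathcal B\,\dot e,\qquad\dot e'=\dot b\,(\mathcal U-D\mathcal U\,d)+D\mathcal U\,\dot e .
$$

The two parentheses are $1+O(|d|^2)$ and $O(|d|^2)$. This gives (10), after increasing $\gamma$ slightly and decreasing $\alpha_0$. ∎

### C.3 Lemma on Absorbed Inputs

We work at the exact fixed point, and put

$$
f_*=T(u)+T(-u)=\sqrt2\,a(M)/\beta(u).
$$

Sign symmetry gives $\langle f_*,\hat u'\rangle=\mathbb E_*[a^2]/(t_*\beta^2)$ and $1-w_*=\mathbb E_*[\varphi a]/(t_*^2\beta^2)$. Hence

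$$
c_*=\frac{k_*}{t_*}\cdot\frac{\langle f_*,\hat u'\rangle}{1-w_*+k_*}. \tag{11}
$$

The *coordinates* of a state are $(x,\sigma)$, where $x=\langle g,\hat u\rangle$, $\sigma\ge0$ and $x^2+\sigma^2=|X|^2$. Under $\mathbb E_*$, conditionally on $\xi$, the variable $Wg+b\eta$ has law $\mathcal N(x\xi,\sigma^2)$. Both $u'$ and $f_*$ are functions of $\xi$. The coordinates of $\mathcal A(X)/\beta(u)-(f_*,0)$ are therefore a continuous function $\mathcal G(x,\sigma)$ of those of $X$.

A *pseudo-orbit with error $\alpha_1$* is a sequence with $|z_{j+1}-\mathcal G(z_j)|\le\alpha_1$.

**Lemma 5.** *For every $K_1$ there are $K_2$ and $\alpha_1>0$ such that every pseudo-orbit with error $\alpha_1$ starting in $\{|z|\le K_1\}$ stays in $\{|z|\le K_2\}$.*

**Proof.** *Directions.* First omit $f_*$. The resulting map is homogeneous and vanishes only at $0$. It induces a continuous map of $\tau=x/\sigma\in[-\infty,\infty]$ into $(0,\infty)$. For finite $\tau$, write $T(\tau\hat u)=(t_*-\Delta)\hat u'+n$ with $n\perp u'$. Then

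$$
\tau'=\frac{t_*-\Delta}{\sqrt{1+|n|^2}}\le|T(\tau\hat u)|.
$$

Since $0\le w-k<1$, we obtain $\tau'<\tau$ for $\tau>t_*$, and $\tau'\le t_*$ for $0\le\tau\le t_*$.

For $0\le\tau<t_*$, Lemma 3(ii) gives $\Delta^2+|n|^2<(t_*-\tau)^2$. Since $\tau(t_*-\tau)\le t_*^2/4<1$,

$$
\Delta<t_*-\tau-\frac{|n|^2}{2(t_*-\tau)}\le t_*-\tau\Big(1+\frac{|n|^2}2\Big).
$$

Thus $\tau'>\tau$. It follows that $t_*$ is stable and attracts every direction. The attraction is uniform by compactness.

*Return to a bounded set.* Now restore $f_*$, and suppose that an orbit of $\mathcal G$ stays forever outside a ball of large radius $K_0$. Its direction follows the preceding map with error $O(1/K_0)$. The ratio $|x-t_*\sigma|/\sigma$ is thus eventually as small as we wish, if $K_0$ is large enough.

Put $\Delta=x-t_*\sigma$ and apply (9) to the state $(x\hat u,\sigma)$. Since $\sigma'=b'+O(|e'|^2/b')$, we get

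$$
\Delta'=(w_*-k_*)\Delta-\langle f_*,\hat u'\rangle+O\Big(\frac{1+\Delta^2}\sigma\Big),\qquad\sigma'=\sigma+\frac{k_*}{t_*}\Delta+O\Big(\frac{1+\Delta^2}\sigma\Big).
$$

The first recursion brings $\Delta$ close to the fixed point of its affine part. By (11), eventually $\sigma'\le\sigma-c_*/2$ at every step. This is impossible, so every orbit visits $\{|z|\le K_0\}$ at some positive time.

*Pseudo-orbits.* We may assume $K_1\ge K_0+2$. By compactness, there is $J$ such that every orbit from $\{|z|\le K_1\}$ visits $\{|z|<K_0+1\}$ at a time in $\{1,\dots,J\}$. For small $\alpha_1$, a pseudo-orbit stays within distance $1$ of the true orbit for $J$ steps. It is therefore bounded during these steps and returns to $\{|z|\le K_1\}$. We conclude by repeating this argument. ∎

### C.4 Proof of Theorem 2

#### C.4.1 Proof Introduction

Put $L=\log(1/\epsilon)$. Constants $c,C>0$ depend only on $P_{\rm out}$. Estimates for outliers are uniform over all $r\ge r_-$, including $r\ge r_+$. Until C.4.6, $o(1)$ refers to $\epsilon\to0$.

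Centering gives

$$
(1-\epsilon)\,g_l(1)=-\epsilon\int g_l\,dP_{\rm out}. \tag{12}
$$

While $\Sigma_l\le4$, (6) and (12) give $|g_l(1)|\le C\epsilon$. Since $\mathcal A(0,b)=(b/\sqrt\pi,\,qb)$, the Lipschitz property then yields

$$
b_l(1)=q^l+O(\epsilon),\qquad\bar f_l=q^l/\sqrt\pi+O(\epsilon). \tag{13}
$$

As $\sum_lq^l/\sqrt\pi<4$, induction shows that these bounds hold for all $l\le L^2$.

Sections C.4.2–C.4.4 bring the network close to the fixed point. Section C.4.5 shows that it stays there, and the last two sections analyze the erosion of the outliers.

#### C.4.2 Escape of the Outliers

Let $l_1\asymp L$ be the last layer with $\epsilon q^{-2l}\le L^{-10}$. For $l\le l_1$,

$$
\|Q/B-1\|_{L^2}\le C\,\mathbb E_r|g|^2/B\le CL^{-10}.
$$

Thus $\tilde{\mathbb E}Z=\mathbb EZ+O(L^{-10}\|Z\|_{L^2})$ for every square-integrable $Z$.

**Size.** Put $m_l=g_l/b_l$. Since $b_l\ge rq^l$, (4) and (13) give, for $l\ge1$,

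$$
|m_l|\ge\frac1{\sqrt{\pi-1}}-\frac{|\bar f_{l-1}|}{b_l}\ge\frac1{\sqrt{\pi-1}}\Big(1-\frac{1+o(1)}{r_-}\Big)\ge c .
$$

Hence $\beta(m_l)\ge(1+c)q$, and so $|\bar f_l|/b_{l+1}\le Ce^{-cl}$. Together with $|\mathcal A(X)|=|X|(1+O(L^{-10}))$ and (6), this gives $|X_l|\asymp r$.

The first component of $\mathcal A(X)$ has mean $|X|/\sqrt\pi$ under $\mathbb E$. Differentiate $|X'|^2=|\mathcal A(X)-(\bar f,0)|^2$ in $r$, and use (6) and (13). We get

$$
\partial_r|X_{l+1}|^2=\Big(1-\frac{q^l}{\pi|X_l|}\Big)\,\partial_r|X_l|^2+O(rL^{-10}).
$$

Since $|X_l|\ge\max(q^l,c)$, the product of the prefactors is bounded below. Therefore $\partial_r|X_{l_1}|\asymp1$.

**Alignment.** For $U=1-v$, $\ mv'$, $\ 2\Phi(m)\Phi(-m)$ and $2\varphi^2$, the integral $\int U$ equals respectively

$$
\frac4{3\sqrt\pi},\qquad\frac4{3\sqrt\pi},\qquad\frac2{\sqrt\pi},\qquad\frac1{\sqrt\pi}.
$$

Indeed, the first is $\frac13\mathbb E((\xi+\eta)^+)^3$ and the third is $2\,\mathbb E(\xi+\eta)^+$, by Fubini. The second follows from the first by parts. In each case, $\mathbb EU(t\xi)\sim\int U/(t\sqrt{2\pi})$ as $t\to\infty$. Write $1-\mathbb Ev(t\xi)\sim c_1/t$.

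Define $F_0$ by $1+F_0(t)^2=(1+t^2)/\mathbb Ev(t\xi)$. By (4),

$$
|m_{l+1}|=F_0(|m_l|)+O\big(e^{-cl}+L^{-10}(1+|m_l|)\big).
$$

The function $F_0(t)-t$ is continuous and positive, and tends to $c_1/2$. Thus $|m_l|\sim c_1l/2$ as $l\to\infty$ with $l\le l_1$, uniformly in $r$ and $\epsilon$. This is the familiar $1/l$ decay of angles under ReLU (Hayou et al., 2019). The same holds for the reference, so $t_{l_1}\asymp L$ and $b_{l_1}^\infty\asymp1/L$.

With $M=Wm_l$, the four integrals now give, under $\mathbb E$,

$$
1-\beta^2\sim\frac2l,\qquad k\sim\frac1l,\qquad1-2\,\mathbb E\Phi(M)^2\sim\frac3l,\qquad2\,\mathbb E\varphi(M)^2\sim\frac3{2l}.
$$

Decompose $\dot X_l=\lambda_lX_l+n_l$, where $n_l=(n_g,n_b)$ and $n_g\perp g_l$. The projection that sends $\dot X_l$ to $n_l$ has norm $|X_l|/|g_l|=1+O(l^{-2})$. By (6), $|\lambda_l|+|n_l|\le C/r$. Under $\mathbb E$,

$$
|D\mathcal A\,n|^2=2\,\mathbb E[\Phi(M)^2]\,|n_g|^2+\big(2\,\mathbb E[\varphi(M)^2]+\beta^2(1-k)^2\big)\,n_b^2 .
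$$

The two coefficients are $1-3/l$ and $1-5/(2l)$, up to terms of smaller order than $1/l$. Passing to $\tilde{\mathbb E}$ costs $O(L^{-10}|n|^2)$. By (5), for $l$ larger than a constant,

$$
|n_{l+1}|\le\Big(1-\frac6{5l}\Big)|n_l|+\frac{Cq^l}r .
$$

Hence $|n_{l_1}|\le CL^{-6/5}/r$. The exponent exceeds $1$, so this error is small compared with $b^\infty_{l_1}$.

It follows that $|\partial_r(X_{l_1}/|X_{l_1}|)|\le CL^{-6/5}/r^2$. By (6), the direction of $X_{l_1}$ tends to that of the reference as $r\to\infty$. Put $\rho(r)=|X_{l_1}|/|X^\infty_{l_1}|$ and $\lambda(r)=\lambda_{l_1}$. Integrating from $r$ to $\infty$, and using $\partial_r|X_{l_1}|\asymp1$, we obtain at $l=l_1$

$$
|X_l-\rho X_l^\infty|+|\dot X_l-\lambda X_l|\le CL^{-6/5},\qquad\rho\asymp r,\qquad\lambda\asymp1/r. \tag{14}
$$

By (5) and (13), this remains true for $l_1\le l\le L^2$.

#### C.4.3 Takeover by the Outliers

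Define

$$
Y_l=\epsilon\,q^{-2l}\,(b_l^\infty)^2\int\rho^2dP_{\rm out},\qquad y_l=q^{2l}Y_l/B_l .
$$

Then $Y_{l_1}\asymp L^{-12}$ and $Y'=Y\beta(u)^2/q^2$. We work as long as $b^\infty\ge L^{-11/10}$ and $Y\le L$, and we check below that these bounds hold throughout the stage.

By (13) and (14), $y=(1+o(1))\,Y/(1+Y)$. The triangle inequality gives $\big|\sqrt{Q/B}-\sqrt{1+yM^2}\big|\le Z$, where

$$
BZ^2=(1-\epsilon)\,(Wg(1))^2+\epsilon\int\big(W(g-\rho b^\infty u)\big)^2dP_{\rm out}.
$$

By (14), $\mathbb EZ^2=o(1)$. Also $\mathbb E[Z^2\mid\xi]\le(1+\xi^2)\,\mathbb EZ^2$. The ratio of $Q/B$ to $1+yM^2$ lies between $(1+Z)^{-2}$ and $(1+Z)^2$. Therefore

$$
c\,\mathbf 1_{\{|\xi|\le1\}}\le(1+yM^2)\,\mathbb E[B/Q\mid\xi]\le C(1+\xi^2).
$$

Integrating in $\xi$ gives $\mathbb E[B/Q]\asymp1/(1+\sqrt y\,t)$. Since $t\ge1/2$ by (4), and $y\le2$, it also shows that $|M|\ge1/4$ has probability at least $c$ under $\tilde{\mathbb E}$. Using the integrability of $1-v$, we obtain

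$$
\beta(u)\ge(1+c)q,\qquad1-\beta(u)^2\le C(t^{-1}+\sqrt y),\qquad1+y\,\tilde{\mathbb E}M^2\le C(1+\sqrt y\,t). \tag{15}
$$

In particular, $Y$ grows geometrically.

Next, Jensen's inequality gives

$$
\tilde{\mathbb E}\xi^2\ge\mathbb E[\xi^2B/Q]\ge\frac1{\mathbb E[\xi^2Q/B]}\ge\frac1{1+CY(1+t^2)} .
$$

With (4), this implies $(1+t'^2)^{-1}\le(1+t^2)^{-1}+CY$. Summing over layers gives $t^{-1}\le C(L^{-1}+\sqrt Y)$.

By (15), the sum of $1-\beta(u)^2$ is therefore bounded over the $O(\log L)$ layers before $Y$ first exceeds $1$. Up to that time, $b^\infty\ge c/L$, and hence $t\le CL$.

Run $\lceil\sqrt{\log L}\rceil$ more layers, and call the last one $l_2$. Since $q\le\beta\le1$, the two working bounds still hold. During these layers $y\ge1/3$, so (4) and (15) give $t'^2\le C(1+t)$. Thus $t\le C$ after $O(\log\log L)$ of them. In their second half we also have $y=1+o(1)$, and so $\mathcal E=o(1)$. By (7) and Lemma 3, $t_{l_2}=t_*+o(1)$.

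*We use reference units from now on.* At layer $l_2$, (14) gives for all outliers

$$
|e|=o(1),\qquad b\asymp r,\qquad\dot b\asymp1,\qquad|\dot e|=o(1).
$$

Since $1\ll Y_{l_2}\le L$, the bulk satisfies $c\epsilon/L\le b(1)^2=o(\epsilon)$.

#### C.4.4 Relaxation of the Bulk

Put

$$
\bar b=\epsilon\int b\,dP_{\rm out},\qquad\theta=\bar b/b(1),\qquad H=\sup_{r\ge r_-}|e(r)| .
$$

At layer $l_2$ we have $\sqrt\epsilon\le\theta=o(1)$. Substituting $g=bu+e$ in $Q$ gives the identity

$$
Q=B(1+M^2)+2M\,W(\mathbb E_r[be])+\mathbb E_r(We)^2. \tag{16}
$$

Consider the next $\lceil L^2\rceil$ layers. We work as long as $H$ and $|t-t_*|$ stay below a small constant, $b\asymp r$, $\theta\le2$, and $b(1)\le b_{l_2}(1)+C\epsilon$.

By (16), $\mathcal E\le CH+o(1)$. Lemma 4 then gives $H'\le\gamma H+|\bar f|$, where $|\bar f|\le C(b(1)+\bar b)\le C\sqrt\epsilon$. The sum of $H$ over these layers is therefore $o(1)$. By (7), (8) and (10), we retain $t=t_*+o(1)$, $b\asymp r$, $\dot b\asymp1$ and $\iota=o(1)$.

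By (12), $g(1)/b(1)=-\theta(u+o(1))$. Hence

$$
\theta'=(1+o(1))\,\Theta(\theta),\qquad\Theta(\theta)\equiv\theta\,\frac{\beta(u)}{\beta(\theta u)} .
$$

The map $\Theta$ fixes $1$. Its logarithmic derivative $1-k(\theta u)$ lies in $[\frac12,1)$, and is bounded away from $1$ near $\theta=1$. Thus $\theta$ grows geometrically, and $b(1)$ decreases, until $\theta$ is near $1$. It enters any fixed neighborhood of $1$ in $O(L)$ layers and stays there.

All the working bounds therefore persist. During the second half of these layers, $|\bar f|\le C\bar b$. Since $\gamma^{L^2/2}\ll\epsilon$, at $l_3=l_2+\lceil L^2\rceil$ we have $\theta=1+o(1)$ and $H\le C_1\bar b$, for a sufficiently large constant $C_1$.

#### C.4.5 Erosion of the Outliers

Fix a large $K$. Call an outlier *active* at layer $l$ if $b_j(r)>K\bar b_j$ for all $l_3\le j\le l$, and *absorbed* otherwise. All outliers are active at $l_3$. Let $p_l$ be the probability of being active, and put $S_l=\mathbb E_r[b_l\mathbf 1_{\rm active}]$.

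Apply Lemma 5 with $K_1=3K+C_1$ to obtain $K_2$ and $\alpha_1$. Then choose $\alpha_2\le1/K$ small, and finally $\epsilon$ small. We claim that for all $l\ge l_3$:

(I1) $|t-t_*|\le\alpha_2$ and $|\theta-1|\le\alpha_2$;

(I2) active outliers satisfy $|e|\le C_1\bar b$, $\dot b>0$ and $\iota\le\alpha_0$;

(I3) absorbed outliers satisfy $|X|\le K_2\bar b$.

Assume this up to some layer. Then $S=\bar b\,(1+O(\epsilon K_2))$. By (8) and (12),

$$
\bar b'=\bar b\,(1+O(\epsilon K_2)),\qquad g(1)=-\bar b\,(u+O(\epsilon K_2)).
$$

In the mean $\bar f$, the outliers contribute approximately $\bar b\,T(u)$, by (8). The bulk contributes approximately $\bar b\,T(-u)$, by the Lipschitz property. Precisely,

$$
\bar f=\bar b\,\big(T(u)+T(-u)+O(\alpha_2+\epsilon K_2)\big). \tag{17}
$$

For $\epsilon K_2^2\le1$, we have $|\mathbb E_r[be]|+\mathbb E_r|e|^2\le C\bar b^2$. Cauchy–Schwarz gives $S^2\le pB$. Hence (16) implies

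$$
\mathcal E_l\le Cp_l\le C\epsilon. \tag{18}
$$

We now verify the claim at the next layer. The local contraction of $F$ and $\Theta$ preserves (I1). Active outliers have $|e|/b\le C_1/K$, so Lemma 4 and (17) preserve (I2). They also give $|e|\le C_1\bar b$ at the layer of absorption.

At that layer, an outlier thus has $|X|\le K_1\bar b$. Afterwards, by (17), (18) and (I1), its coordinates divided by $\bar b$ form a pseudo-orbit of $\mathcal G$. The error is at most $\alpha_1$ if $\alpha_2$ and $\epsilon$ are small enough. Lemma 5 preserves (I3), and the claim follows.

Since $\dot b>0$ on the active set, this set is a half-line. Let $s_l$ be its left endpoint. The sequence $s_l$ is nondecreasing, and $s_l<r_+$ because $S_l>0$.

For an active outlier, put $\Delta=\langle e,\hat u\rangle/\bar b$. By (9) and (17),

$$
\Delta'=(w_*-k_*)\Delta-\langle f_*,\hat u'\rangle+O(1/K),
$$

where the inner product is evaluated at the fixed point. By (9) and (11), from some layer $l_4$ onward all active outliers satisfy

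$$
b_{l+1}=b_l-\big(c_*+O(1/K)\big)S_l. \tag{19}
$$

Integrating (19) and removing the newly absorbed outliers gives

$$
\frac{S_{l+1}}{S_l}=1-\big(c_*+O(1/K)\big)p_l-R_l,\qquad0\le R_l\le2K(p_l-p_{l+1}). \tag{20}
$$

#### C.4.6 Bounding the Distortion

Now $\epsilon$ is fixed, and $o(1)$ refers to large depth. We must control how much the errors in (19) distort the spacing between the largest outliers.

For an outlier active at layer $l$, put $x_j=S_j/b_j(r)\le1/K$. For $l_4\le j<l$, (19) and (20) give

$$
x_{j+1}-x_j\ge cx_j^2-Cp_jx_j-C(p_j-p_{j+1}).
$$

Using $Cp_jx_j\le\frac c2x_j^2+C'p_j^2$ and summing, we get

$$
\sum_{i=j}^{l-1}x_i^2\le C\Big(x_l+p_j+\sum_{i=j}^{l-1}p_i^2\Big).
$$

Since $|e_i|/b_i\le Cx_i$, (10) yields

$$
\left|\log\frac{\dot b_l(r)}{\dot b_j(r)}\right|\le C\Big(\iota_j(r)+x_l(r)+p_j+\sum_{i=j}^{l-1}p_i^2\Big). \tag{21}
$$

Put $G(s)=\mathbb E_r(r-s)^+$ and $p(s)=\mathbb P[r>s]$, so that $G=ph$. Near $r_+$,

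$$
(\log G)'=-1/h,\qquad(\log p)'=-(1+h')/h. \tag{22}
$$

Since $\zeta>-1$, we have $p\le C_\epsilon G^{c}$ on $[r_-,r_+)$.

Take $j=l_4$ in (21) and integrate $\dot b_l$ from $s_l$. Comparing the result with (20) gives

$$
c_\epsilon\,G(s_l)\exp\Big(-C\sum_{i=l_4}^{l-1}p_i^2\Big)\le S_l\le C_\epsilon\exp\Big(-c\sum_{i=l_4}^{l-1}p_i\Big).
$$

The $p_i$ are nonincreasing and at most $\epsilon$. Therefore $p_l\le C_\epsilon e^{-c(l-l_4)p_l}$, which forces $p_l=O(\log l/l)$. In particular, $\sum_lp_l^2<\infty$ and $s_l\to r_+$.

If $r_+<\infty$, then $x_l(r_+)\le p_l$. By (10) and (21), $\iota_l(r_+)\to0$ and $\dot b_l(r_+)$ tends to some $D\in(0,\infty)$. If $r_+=\infty$, then (6) gives $\dot b_j(r)\to1$ and $\iota_j(r)\to0$ as $r\to\infty$, and we set $D=1$.

In (21), first fix $j$ and use continuity at $r_+$, then let $j$ grow. Uniformly for $s_l<r<r_+$, we obtain

$$
\log\big(\dot b_l(r)/D\big)=O\big(\bar b_l/b_l(r)\big)+o(1). \tag{23}
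$$

#### C.4.7 Proof Conclusion

**Profile.** Whenever $s_l>s_{l-1}$, continuity gives $b_l(s_l)=K\bar b_l$. If $l\ge l_4$, then (19) and $\bar b'/\bar b=1+O(\epsilon K_2)$ force $s_{l+1}>s_l$. Hence $b_l(s_l)=K\bar b_l$ for all large $l$.

Fix any $J\ge K_2$. Integrate (23) separately over $\{b_l\le J\bar b_l\}$ and its complement, and use (I1) and (I3) for the remaining scales. For large $l$, we get throughout the support

$$
b_l(r)=D\,(r-s_l)^+\big(1+O(1/J)\big)+O(J\bar b_l).
$$

Integrating over the active set, and using $p_l\to0$, gives $S_l\sim DG(s_l)$. Thus $\bar b_l\asymp p_lh(s_l)$.

Write $\|\cdot\|_n$ for the $L^n$ norm in $r$. Jensen's inequality gives $\|(r-s_l)^+\|_n\ge p_l^{1/n}h(s_l)$. Since $J$ is arbitrary,

$$
\|b_l-D(r-s_l)^+\|_n+\bar b_l=o\big(\|(r-s_l)^+\|_n\big),\qquad n=2,4. \tag{24}
$$

Let $G_n(s)=\mathbb E_r((r-s)^+)^n$, so that $G_n'=-nG_{n-1}$. By (22),

$$
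(Gh^{n-1})'=-ph^{n-1}\big(1-(n-1)h'\big).
$$

For $n\le4$, the condition $\zeta<1/3$ implies that $G_n$ is finite and that $Gh^{n-1}\to0$. L'Hôpital's rule then gives

$$
G_n\sim\frac{n!\;p\,h^n}{\prod_{i=1}^{n-1}(1-i\zeta)}. \tag{25}
$$

In particular, $\bar b_l^2/B_l\asymp p_l$.

By (7) and (18), $t_l\to t_*$. Every scale in the support has $|e_l|=O(\bar b_l)$, so

$$
|X_l|=b_l\sqrt{1+t_l^2}+O(\bar b_l),\qquad V_l\sim(1+t_*^2)B_l .
$$

With (24), this proves the convergence in (i). It also gives $\varrho_l=O(\sqrt{p_l})$ for $r\le s_l$, so the rest of (i) will follow from (ii).

**Rate.** Sum the logarithm of (20), and use $S_l\sim DG(s_l)$ and (22). As $j\to\infty$, uniformly in $l\ge j$,

$$
\log\frac{p_j}{p_l}=\big((1+\zeta)c_*+O(1/K)\big)\sum_{i=j}^{l-1}p_i+o(1).
$$

In particular $\sum_ip_i=\infty$. Cut the layers into consecutive blocks $[j,l)$ on which $\sum p_i=1/K+o(1)$. On each late block, $p_i$ varies by a factor $1+O(1/K)$. Hence

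$$
\frac1{p_l}-\frac1{p_j}=\big((1+\zeta)c_*+O(1/K)\big)(l-j).
$$

Adding the blocks gives $1/p_l=\big((1+\zeta)c_*+O(1/K)\big)\,l$ for all large $l$. The implied constant depends only on $P_{\rm out}$. Choosing $K$ large in terms of $\alpha$ proves (ii). ∎

## D. Details of Section 6

**Proof of Theorem 3.** We substitute the estimates of C.4 into Theorem 1. We know that $Q_l\ge B_l$, that $Q_l/B_l-1-M^2\to0$ in $L^2$, and that $t_l\to t_*$. These facts give the limit of $\delta_{\rm BN}\chi^l$.

Next, $\mathbb E_r\,g\otimes g=B\,u\otimes u+O(\bar b^2)$ in operator norm, and $V\sim(1+t_*^2)B$. Hence $r_{\rm eff}\to(1+t_*^2)/t_*^2$.

By (17), $|\bar f_l|\asymp\bar b_l$. Since $V_{l+1}\asymp B_l$, we get

$$
(\delta_\phi\chi^{l+1})^2-1\asymp\bar b_l^2/B_l\asymp p_l .
$$

Finally, $Wg+b\eta=b(M+\eta)+We$, with $|e|=O(\bar b)$. By (24) and (25),

$$
\mu_4(\mathbf z^{l+1})\sim\kappa_*\,\frac{G_4(s_l)}{G_2(s_l)^2}\sim\frac{\kappa_*}{p_l}\cdot\frac{6(1-\zeta)}{(1-2\zeta)(1-3\zeta)} .
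$$

For each $r$, the variable $Wg+b\eta$ is Gaussian with standard deviation $|X|$. Since $Q/B$ is at least $1$ and is bounded in $L^2$,

$$
\nu_1(|\mathbf z^{l+1}|)\asymp\frac{\mathbb E_r|X_l|}{\sqrt{B_l}}\asymp\frac{\bar b_l}{\sqrt{B_l}}\asymp\sqrt{p_l}.
$$

Theorem 2 gives $p_l\asymp1/l$, which completes the proof. ∎
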